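\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KCR}{K^{c.r.}(X:Y||Z)}

\title{A Random-Walk Proof of the Secret Key Rate\\ without Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider secret key distillation from a finite i.i.d.\ source $p_{XYZ}$ when Alice ($X$) and Bob ($Y$) have local and public randomness but cannot communicate. Chitambar, Fortescue and Hsieh showed that the optimal rate is $H(J|Z)$, where $J$ is the G\'acs--K\"orner common variable of $X$ and $Y$, and $Z$ is held by the eavesdropper. We give a short, self-contained proof. The converse resamples $X$ and $Y$ from each other a fixed number of times. A union bound shows that the key survives this process, while almost nothing else about the source does, apart from $J$. No single-letterization, cardinality bound, double Markov lemma or maximal correlation is used. We also obtain those authors' two necessary conditions for attaining the rate $I(X:Y|Z)$ with public communication from one short argument.
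\end{abstract}

\section{Introduction}

Suppose that Alice, Bob and an eavesdropper, Eve, observe many independent samples of finite random variables $X$, $Y$ and $Z$, respectively. In \textit{secret key distillation}, Alice and Bob try to turn their samples into a common uniform string about which Eve knows almost nothing. Even with unlimited public discussion, their rate is at most $I(X:Y|Z)$ \cite{AC93,Mau93}.

Chitambar, Fortescue and Hsieh \cite{CFH15} asked when this bound is attained. Their central result settles the case in which Alice and Bob exchange no messages but share randomness that Eve also sees. The key rate is then
\begin{equation}
\label{Eq:Main}
\KCR=H(J|Z),
\end{equation}
where $J$ is the maximal common function of $X$ and $Y$ introduced by G\'acs and K\"orner \cite{GK73}. The difficulty lies in the converse. A key on which Alice and Bob \textit{always} agree is easily seen to depend on the source only through $J^n$. But they need only agree with high probability, and their functions act on arbitrarily long blocks.

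Earlier work overcomes this in several ways. One is single-letterization. The proof in \cite{CFH15}, which follows Csisz\'ar and Narayan \cite{CN00}, applies the Csisz\'ar sum identity twice and analyzes the resulting auxiliary variables with a double Markov lemma. Chan, Mukherjee, Vippathalla and Zhou \cite{CMVZ19} obtain the same rate formula for many users and discussion of rate zero. Their main proof avoids the sum identity, and uses a cardinality bound, a continuity argument and the double Markov lemma. Csirmaz's short proof of the G\'acs--K\"orner theorem \cite{Csi23}, in which there is no Eve, rests on the tensorization and compactness of the tension region of \cite{PP14}, again followed by the double Markov argument. A second way is Witsenhausen's tensorization theorem for maximal correlation \cite{Wit75}.\footnote{A proof without tensorization of Witsenhausen's result on perfect agreement from infinite sequences is announced in \cite{All22}. We have been able to consult only its abstract.}

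The approach closest to ours is that of Romashchenko \cite{Rom00} and Makarychev and Makarychev \cite{MM12}. For a source with constant $J$, they join $(X,Y)$ to an exactly independent pair by a finite chain of auxiliary pairs, and then take $n$ independent copies of the chain. Building such a chain takes a long argument. Our observation is that, for a statement about rates, the end of the chain need only be \textit{nearly} independent of its start. The ordinary random walk on the support of $p_{XY}$ then suffices, and a union bound carries the key along it.

This paper contains the following.
\begin{itemize}
\item A proof of Eq.~\eqref{Eq:Main} for every finite source, with strong secrecy and with arbitrary independent local and public randomness. The converse is our main contribution. It needs one elementary fact about the walk, a union bound and Fano's inequality, and it treats Eve and both kinds of randomness in the same calculation. For completeness we also prove achievability, by Hayashi's argument \cite{Hay11}.
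\item One perturbation argument that gives both necessary conditions of \cite{CFH15} for attaining $I(X:Y|Z)$ with communication. It shows that their one-way condition is necessary for two-way communication as well. It uses a bound of Gohari and Anantharam \cite{GA10}, whose proof we include.
\end{itemize}

Section~\ref{Sect:Defns} fixes the model. Section~\ref{Sect:GK} describes $J$ and the walk. The theorems are proved in Section~\ref{Sect:Results}, and Section~\ref{Sect:Conclusion} concludes.

\section{Definitions}
\label{Sect:Defns}

The alphabets $\mc{X},\mc{Y},\mc{Z}$ are finite, letters of probability zero are discarded, and logarithms are binary. A superscript $n$ denotes $n$ i.i.d.\ copies. Alice and Bob have local randomness $Q_A$ and $Q_B$, and all three parties see public randomness $W$. These have arbitrary ranges, and $Q_A$, $Q_B$, $W$ and $X^nY^nZ^n$ are mutually independent.

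A rate $R\geq0$ is \textit{achievable without communication} if, for every $\epsilon>0$ and all sufficiently large $n$, there are such variables $Q_A,Q_B,W$, a random variable $K$ with values in a finite set $\mc{K}$, and outputs
\[
F=f(X^n,Q_A,W),\qquad G=g(Y^n,Q_B,W)
\]
such that
\begin{enumerate}
\item[(i)] $\Pr[F=G=K]>1-\epsilon$;
\item[(ii)] $\log|\mc{K}|-H(K|Z^nW)<\epsilon$;
\item[(iii)] $\log|\mc{K}|\geq nR$.
\end{enumerate}
The supremum of these rates is the \textit{common randomness key rate} $\KCR$ of \cite{CFH15}.

For the \textit{two-way key rate} $K(X:Y||Z)$, replace $W$ by a finite sequence of public messages $M=(M_1,M_2,\dots)$. Each message is a function of the earlier ones and of its sender's samples and local randomness. Allowing only one message gives the two \textit{one-way key rates}, which are at most $K(X:Y||Z)$.

We may assume that $F$ and $G$ take values in $\mc{K}$, since replacing all other values by a fixed element of $\mc{K}$ preserves (i). We use Fano's inequality in the form
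\[
H(S|S')\leq 1+\Pr[S\neq S']\log|\mc{K}|\qquad\text{for $\mc{K}$-valued $S,S'$.}
\]

\section{The G\'acs--K\"orner Common Information}
\label{Sect:GK}

Form the bipartite graph on $\mc{X}\sqcup\mc{Y}$ in which $x$ and $y$ are adjacent when $p(x,y)>0$. Its connected components are the \textit{blocks} of $p_{XY}$. Let $J$ be the block containing the edge $(X,Y)$. Either party can compute $J$. Any other common function of $X$ and $Y$ takes equal values at the two ends of every edge, and so is a function of $J$. Thus $J$ is the maximal common function, written $J_{XY}$ in \cite{CFH15}.

Now define the \textit{alternating walk}
\[
X_1,\;Y_1,\;X_2,\;Y_2,\;\dots
\]
as the Markov chain that starts with $(X_1,Y_1)=(X,Y)$, draws $X_{t+1}$ from $p_{X|Y}(\cdot|Y_t)$, and draws $Y_{t+1}$ from $p_{Y|X}(\cdot|X_{t+1})$. The walk never leaves the block $J$. By induction,
\begin{equation}
\label{Eq:Neighbors}
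(X_t,Y_t)\sim p_{XY}\quad\text{and}\quad (X_{t+1},Y_t)\sim p_{XY}\qquad\text{for all }t.
\end{equation}

This walk is the two-variable Gibbs sampler, and each step is a conditional copy of the kind used by Zhang and Yeung \cite{ZY98}. The view of blocks as ergodic classes goes back to \cite{GK73}. We need only the familiar fact that the walk forgets where in its block it began. The proof is Doeblin's classical argument.

\begin{proposition}
\label{Prop:Forget}
$I(X:Y_m|J)\to0$ as $m\to\infty$.
\end{proposition}

\begin{proof}
There are finitely many blocks, so we may condition throughout on one of them. Fix a letter $y^*\in\mc{Y}$ in this block and let $r=|\mc{Y}|$. From any $y$ in the block, the chain $(Y_t)$ can reach $y^*$ in exactly $r$ steps: follow a shortest path, then go back and forth along one edge. Hence there is a constant $0<c<1$ with $\Pr[Y_{t+r}=y^*|Y_t=y]\geq c$ for all such $y$ and all $t$.

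The channel from $Y_t$ to $Y_{t+r}$ can therefore be realized by tossing an independent coin $C$. With probability $c$ it outputs $y^*$, and otherwise it applies some other channel to $Y_t$. By data processing,
\[
I(X:Y_{t+r})\leq I(X:Y_{t+r}|C)\leq(1-c)\,I(X:Y_t)\qquad\text{for all }t.\qedhere
\]
\end{proof}

\section{Results}
\label{Sect:Results}

\subsection{Key Distillation with Public Randomness Only}

\begin{theorem}[{\cite[Theorem 1]{CFH15}}]
\label{Thm:Main}
Every finite source $p_{XYZ}$ has $\KCR=H(J|Z)$. The rate remains the same if no public or local randomness is available.
\end{theorem}

\begin{proof}
\textbf{Achievability.}
Rate zero is trivial, so let $0<R<H(J|Z)$ and $|\mc{K}|=\lceil2^{nR}\rceil$. Both parties output $K=\kappa(J^n)$, for a map $\kappa$ to be chosen. Then (i) and (iii) hold. With $W$ constant, the left side of (ii) is
\[
\Delta(\kappa)=\sum_{a,b}p(a,b)\log\Big(|\mc{K}|\sum_{a':\,\kappa(a')=\kappa(a)}p(a'|b)\Big),
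\]
where $(a,b)$ runs over the support of $(J^n,Z^n)$.

Choose $\kappa$ uniformly among all maps. Each $a'\neq a$ enters the inner sum with probability $1/|\mc{K}|$, so the argument of the logarithm has mean at most $1+|\mc{K}|\,p(a|b)$. For $0<s\leq1$ and $u\geq0$ we have $s\ln(1+u)\leq\ln(1+u^s)\leq u^s$. Jensen's inequality thus gives
\[
\E_\kappa\,\Delta(\kappa)\leq\E\log\big(1+|\mc{K}|\,p(J^n|Z^n)\big)\leq\frac{2\,\varphi(s)^n}{s\ln2},
\qquad\text{where }\varphi(s)=\E\big[(2^Rp(J|Z))^s\big].
\]
Since $\varphi(0)=1$ and $\varphi'(0)=(R-H(J|Z))\ln2<0$, we can fix $s$ with $\varphi(s)<1$. For every large $n$, some deterministic $\kappa$ then satisfies (ii).

\medskip
\noindent\textbf{Converse.}
Let $R$ be achievable. Fix $m\geq1$ and $\epsilon<1/(2m)$, and take a scheme satisfying (i)--(iii). Start an alternating walk from each of the $n$ samples, independently of the other walks and of $(Q_A,Q_B,W)$. Evaluate the two parties' functions along these walks, keeping their randomness fixed:
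\[
F_t=f(X_t^n,Q_A,W),\qquad G_t=g(Y_t^n,Q_B,W).
\]
By Eq.~\eqref{Eq:Neighbors}, both $(F_t,G_t)$ and $(F_{t+1},G_t)$ are distributed as $(F,G)$. So any two neighbors in the list $F=F_1,G_1,\dots,F_m,G_m$ differ with probability less than $\epsilon$, and
\begin{equation}
\label{Eq:Union}
\Pr[F\neq G_m]\leq(2m-1)\epsilon.
\end{equation}
On the other hand, data processing and independence give
\begin{equation}
\label{Eq:DP}
I(F:G_m|J^nW)\leq I(X^nQ_A:Y_m^nQ_B|J^nW)=n\,I(X:Y_m|J).
\end{equation}
Expanding $H(J^nFK|Z^nW)$ by the chain rule and dropping conditions, we obtain
\begin{align*}
\log|\mc{K}|-\epsilon<H(K|Z^nW)
&\leq H(J^n|Z^n)+H(F|J^nW)+H(K|F)\\
&\leq nH(J|Z)+I(F:G_m|J^nW)+H(F|G_m)+H(K|F)\\
&\leq nH(J|Z)+n\,I(X:Y_m|J)+2+2m\epsilon\log|\mc{K}|.
\end{align*}
The last line uses Eq.~\eqref{Eq:DP}, together with Fano's inequality applied to Eq.~\eqref{Eq:Union} and to (i). By (iii),
\[
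(1-2m\epsilon)R\leq H(J|Z)+I(X:Y_m|J)+\frac{2+\epsilon}{n}.
\]
Let $n\to\infty$, then $\epsilon\to0$, and finally $m\to\infty$. Proposition~\ref{Prop:Forget} yields $R\leq H(J|Z)$.
\end{proof}

Because $J$ is a function of $X$ and also of $Y$, the chain rule gives $I(X:Y|Z)=H(J|Z)+I(X:Y|JZ)$. This recovers the characterization in \cite[Corollary 1]{CFH15}, where the distributions in question are called \textit{uniform block independent}.

\begin{corollary}
A finite source has $\KCR=I(X:Y|Z)$ exactly when $X$ and $Y$ are conditionally independent given $(J,Z)$.
\end{corollary}

\begin{remark}
The converse also covers weak secrecy, in which the right side of (ii) is $n\epsilon$. The only change is that $(2+\epsilon)/n$ becomes $2/n+\epsilon$.
\end{remark}

\subsection{Obtaining $I(X:Y|Z)$ with One-Way or Two-Way Communication}

The proof of Theorem~\ref{Thm:Main} is complete, and this subsection is independent of it. The other two theorems of \cite{CFH15} give necessary conditions for attaining $I(X:Y|Z)$ with communication. They are proved there separately, from the one-way formula of \cite{AC93} and from the intrinsic information bound. Both follow from the next statement.

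\begin{theorem}
\label{Thm:Support}
Suppose that a finite source has letters $x,y,z$ with
\[
p(x,y)\,p(x,z)\,p(y,z)>0\qquad\text{and}\qquad p(x,y,z)=0.
\]
Then $K(X:Y||Z)<I(X:Y|Z)$.
\end{theorem}

As in \cite[Theorem 3]{CFH15}, we move a little probability from one of Eve's letters to another and exploit the infinite slope of $t\log(1/t)$ at zero. The following known bound lets the move depend on $X$ and $Y$, which removes the case analysis.

\begin{lemma}[Gohari and Anantharam \cite{GA10}]
\label{Lem:GA}
For every finite random variable $V$ jointly distributed with $XYZ$,
\[
K(X:Y||Z)\leq I(X:Y|V)+I(XY:V|Z).
\]
\end{lemma}

\begin{proof}
Take a protocol with transcript $M$. Extend the source to i.i.d.\ copies of $XYZV$, independent of $(Q_A,Q_B)$, and write $A=X^nQ_A$ and $B=Y^nQ_B$. Then
\begin{align*}
H(K|Z^nM)&\leq H(K|F)+I(F:V^n|Z^nM)+H(F|V^nM)\\
&\leq H(K|F)+I(F:V^n|Z^nM)+I(F:G|V^nM)+H(F|G).
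\end{align*}
Since $(F,M)$ is a function of $AB$, the second term is at most $I(AB:V^n|Z^n)=nI(XY:V|Z)$.

The third term is at most $I(A:B|V^nM)$. If Alice sends $M_i$, then
\[
I(A:B|V^nM_{\leq i})\leq I(AM_i:B|V^nM_{<i})=I(A:B|V^nM_{<i}),
\]
and the same conclusion holds if Bob sends it. So the third term is at most $I(A:B|V^n)=nI(X:Y|V)$.

The two remaining terms total at most $2+2\epsilon\log|\mc{K}|$ by Fano's inequality. Apply (ii) and (iii), divide by $n$, and let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Support}]
Choose $z'$ with $p(x,y,z')>0$. Necessarily $z'\neq z$. Start from the distribution of $XYZV$ in which $V=Z$, and move a mass $t$, with $0<t<p(x,y,z')$, from the outcome $(x,y,z',z')$ to $(x,y,z',z)$. This leaves $p_{XYZ}$ unchanged. The bound of Lemma~\ref{Lem:GA} is
\[
\beta(t)=\big[H(XV)+H(YV)-H(V)-H(XYV)\big]+\big[H(XYZ)+H(ZV)-H(Z)-H(XYZV)\big],
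\]
and $\beta(0)=I(X:Y|Z)$.

As $t\to0$, moving mass $t$ changes an entropy by $O(t)$ if the receiving outcome already had positive probability. Otherwise it changes the entropy by $t\log(1/t)+O(t)$. The first case applies to $XV$, $YV$ and $V$, because $p(x,z)p(y,z)>0$. The second applies to $XYV$, because $p(x,y,z)=0$, and to $ZV$ and $XYZV$, because $z'\neq z$. These last three entropies enter with signs $-,+,-$. Hence
\[
\beta(t)=I(X:Y|Z)-t\log(1/t)+O(t),
\]
which is less than $I(X:Y|Z)$ for small $t>0$.
\end{proof}

\begin{corollary}
Let $p_{XYZ}$ be a finite source.
\begin{itemize}
\item[(a)] Suppose that the two-way key rate, or either one-way key rate, equals $I(X:Y|Z)$. Then $p_{XY}(\mc{X}_i\times\mc{Y}_j)=0$ whenever $(\mc{X}_i,\mc{Y}_i)$ and $(\mc{X}_j,\mc{Y}_j)$ are distinct blocks of some $p_{XY|Z=z}$.
\item[(b)] Suppose that $p(x|z_0)p(y|z_0)>0$, $p(x,y|z_0)=0$ and $p(x,y|z_1)>0$ for some $x,y,z_0,z_1$. Then $K(X:Y||Z)<I(X:Y|Z)$.
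\end{itemize}
\end{corollary}

\begin{proof}
In (a), any $x\in\mc{X}_i$ and $y\in\mc{Y}_j$ have $p(x,z)p(y,z)>0$ and $p(x,y,z)=0$. Theorem~\ref{Thm:Support} then forces $p(x,y)=0$. For (b), apply Theorem~\ref{Thm:Support} to $(x,y,z_0)$.
\end{proof}

Part (a) is \cite[Theorem 2]{CFH15}, extended from one-way to two-way communication. Part (b) is \cite[Theorem 3]{CFH15} without its additional hypothesis relating $p_{XY|Z=z_1}$ to $p_{XY|Z=z_0}$.

\section{Conclusion}
\label{Sect:Conclusion}

The formula $\KCR=H(J|Z)$ reflects two properties of the alternating walk. A key on which Alice and Bob almost always agree is almost always preserved by any fixed number of steps. Yet a fixed number of steps, chosen independently of the block length, erases all but an arbitrarily small amount of information per sample beyond $J$.

The argument is aimed at the key rate. We have not reproved the finer bounds of \cite{Wit75,MM12}, which do not grow with the block length, or the multiterminal results of \cite{CMVZ19}. With public discussion, Theorem~\ref{Thm:Support} gives a necessary condition for attaining $I(X:Y|Z)$, and we do not claim a characterization.

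\end{document}
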